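# Fixed-Time Tracking with Uniformly Bounded Deformation for Endpoint-Actuated Multibody Flexible Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper develops a subsystem-based controller for spatial serial manipulators with any number of undamped links, each described by axial and Euler–Bernoulli PDEs in a moving frame. The inputs are the joint torques and, at every link tip, a force and two bending torques. For endpoint-actuated chains, Yaqubi and Mattila obtained exponential decay of the twist errors, with an elastic energy estimate that grows in time. Here the poses, twists and deformation fields are made to coincide, after one sampling period $T$, with a desired motion whose deformation is bounded uniformly in time. This holds for all initial states in a Sobolev class and all joint references with bounded velocity and acceleration that are known one period ahead. Exact measurements of the state and end wrenches are assumed, and the inputs are bounded in mean square over each period. Any $T$ above the longest axial round-trip time of a single link is allowed. When the first link attains this threshold, it is optimal among motions with square-integrable joint and tip accelerations. With unknown link masses and stiffnesses, and known bounds on the lumped inertias, exact tracking is retained after an arbitrarily short probing interval, without persistent excitation.

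**Index Terms**—Flexible manipulator, PDE control, multibody systems, exact controllability, adaptive control.

## I. Introduction

A flexible manipulator can follow its joint reference perfectly while its links vibrate ever more strongly. The motion of a link frame on $\mathrm{SE}(3)$ enters the deformation PDE both as a load and through time-varying Coriolis and centrifugal coefficients. An undamped link can draw energy from either. A tracking theorem should therefore control the deformation over the whole time axis.

Yaqubi and Mattila [1], building on a screw-theoretic model [2] and on virtual decomposition [3], treat spatial chains of $n$ links with endpoint actuation. Their main result [1, Theorem 2] gives exponential decay of the twist errors and asserts bounded deformation. The energy estimate behind this assertion grows with time and relies on an assumed bound for the joint wrenches. Their adaptive result [1, Theorem 4] requires persistent excitation and gives an estimate with a residual term.

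Other recent multi-link designs need only joint torques, but concern more restricted models. Wang, Huang and Wang [4] prove ultimate boundedness for a linear planar model of each link. Barjini et al. [5] prove exponential stability of the joint errors of a planar two-link arm. For a single beam there are controllability results under planar rotation [6], [7], motion planning results [8], and finite-time tracking for a linear Timoshenko model [9]. For star-shaped networks of geometrically exact beams, local exponential stabilization is known [10]. None of these gives global tracking of the full state of a nonlinear spatial chain.

This paper obtains such a result by using the tip inputs present in the model of [1]. First, a link is shown to be exactly controllable from its tip, uniformly over all angular velocities in any bounded subset of $H^1$ (Theorem 1). Second, with exact measurements and one period of preview, the chain is globally well posed and reaches its desired motion in a fixed time that does not grow with $n$ (Theorem 2). The uniform bound on the deformation and a mean-square bound on the joint wrenches are part of the conclusion. Third, a short probing interval replaces persistent excitation and removes the adaptive residual (Theorems 3 and 4). Fourth, the deformation is shown to diverge in an example with an unloaded tip, and the settling time is shown to be optimal, in the class of motions considered, when the first link has the longest round-trip time (Propositions 1 and 2).

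Several tools are borrowed. The splitting into tip and interior coordinates follows Craig and Bampton [11], and the inner loop combines ideas of [12], [13]. The steering input is the minimum-norm control of Lions [14], obtained through Ingham's inequality [15] and a compactness–uniqueness argument as in [16]. Entire functions were used for unique continuation in [17], [18]. Finite-time least-squares identification follows [19], [20], and the treatment of unknown lumped inertias follows [21].

## II. Problem Statement and Notation

Link $i$ is a uniform beam with length $l_i$, density $\rho_i$, area $A_i$, modulus $E_i$ and second moments $I_{y_i},I_{z_i}$. The frame $\mathcal F_i$ is attached to its root section and has orientation $R_i$, origin $r_i$ and body-fixed twist $V_i=(\omega_i,v_i)\in\mathfrak{se}(3)$. The material point $\xi\in[0,l_i]$ lies at $r_i+R_i(\xi\mathbf e_1+u_i(\xi,t))$.

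Dots and primes denote derivatives in $t$ and $\xi$, and $\tilde\omega u=\omega\times u$. When one link is considered, its index is dropped and subscripts $j=1,2,3$ denote components. The root conditions and tip coordinates are

$$u(0)=0,\quad u_2'(0)=u_3'(0)=0,\qquad d=\big(u(l),u_2'(l),u_3'(l)\big)\in\mathbb R^5. \tag{1}$$

Relative to $\mathcal F_i$, the tip frame has position $l\mathbf e_1+u(l)$ and orientation $Q(d)$, where $Q$ is any smooth map into $\mathrm{SO}(3)$. The choice $Q=I$ gives the kinematics of [1]. Other choices transmit the tip slope to the next link.

Joint $i$ joins the preceding tip frame, or the ground, to $\mathcal F_i$ at a common point. It is a product of constant rotations and rotations about fixed axes, with angle vector $\theta_i$. Put $q=(\theta_1,d_1,\dots,\theta_n,d_n)$, so that $V_i=\mathbf J_i(q)\dot q$. The pose of $\mathcal F_i$ is a smooth function, periodic in the angles, of

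$$q^{(i)}=(\theta_1,d_1,\dots,d_{i-1},\theta_i) \tag{2}$$

alone.

The input $\tau$ consists of the joint torques and, at each tip, a force and a torque normal to $\mathbf e_1$. A link with a one-axis joint thus has six scalar inputs. In $\mathcal F_i$, the tip force does work on the velocity $v+\tilde\omega(l\mathbf e_1+u(l))+\dot u(l)$, and the tip torque on $\omega+\mathbf e_1\times\dot u'(l)$. The total power is $\dot q^\top\mathbf B(q)\tau$. By (2), $\mathbf B$ is block triangular with constant invertible diagonal blocks, so it is invertible everywhere.

Let $\Psi(\xi)d$ be the polynomial field satisfying (1) whose axial component is linear and whose transverse components are cubic. Its first three columns form $\Psi_0=\operatorname{diag}(\psi_1,\psi_2,\psi_3)$. With the interior field $w=u-\Psi d$, the link state is

$$x=(w,\dot w,d,\dot d)\in X=\big[(H^2\cap H_0^1)\times(H^3\cap H_0^2)^2\big]\times(H_0^1)^3\times\mathbb R^{10}.$$

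The norm of $x$ dominates $\|u\|_{H^2}+\|\dot u\|_{H^1}$. An *initial state* is any choice of $\theta(0)$, $\dot\theta(0)$ and $x_i(0)\in X_i$. A signal is *window-bounded* if its $L^2$ norms on the intervals $[t,t+1]$ are bounded uniformly in $t\ge0$.

**Assumption 1.** The signals $q,\dot q$ and the end wrenches (4) below are measured continuously. The states $x_i$ are measured at the sampling instants, and the reference is known one sampling period ahead.

## III. PDE Dynamic Model of the Chain

Put $\mu=\rho A$, $s=(EA,EI_z,EI_y)/\mu$ and $c_j=\sqrt{s_j}$. Let $\mathcal A_1=-\partial_\xi^2$, $\mathcal A_2=\mathcal A_3=\partial_\xi^4$ and $\mathcal A=\operatorname{diag}(s_j\mathcal A_j)$. Under gravity $-g$, the deformation obeys

$$\begin{gathered}\mathcal Du+\mathcal Au=f,\qquad \mathcal Du=\ddot u+2\tilde\omega\dot u+Nu,\\ N=\dot{\tilde\omega}+\tilde\omega^2,\qquad f=-R^\top(\ddot r+g)-\xi N\mathbf e_1.\end{gathered} \tag{3}$$

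This is the interior equation [1, (14)] on the centerline, with the root acceleration taken as the absolute one.

The internal force is $S=\mu(s_1u_1',-s_2u_2''',-s_3u_3''')$. The net end wrench on the beam and the tip load are

$$\begin{aligned}W&=\Big(\big[(\xi\mathbf e_1+u)\times S\big]_0^l-\int_0^l(\mathbf e_1+u')\times S\,d\xi,\ \ [S]_0^l\Big),\\ \sigma&=\big(S(l),\,EI_zu_2''(l),\,EI_yu_3''(l)\big).\end{aligned} \tag{4}$$

Since $\mu(\mathcal Du-f)=S'$, the wrench $W$ equals the resultant of the inertial and gravity terms of the beam. D'Alembert's principle for variations of $q$ therefore gives

$$\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf G(q)+\mathbf H=\mathbf B(q)\tau,\qquad \mathbf H=\sum_i\Big(\mathbf J_i^\top W_i+\big(\tfrac{\partial d_i}{\partial q}\big)^{\!\top}\sigma_i\Big). \tag{5}$$

The joint constraint wrenches do no virtual work and have dropped out, as in [1], [3]. The terms $\mathbf M,\mathbf C,\mathbf G$ describe lumped bodies such as motors, a payload and the rigid cross-section inertia. They are smooth and periodic in the angles, $\mathbf M\succeq0$, and $\dot{\mathbf M}-2\mathbf C$ is skew-symmetric. The case $\mathbf M=0$ is allowed.

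A *motion* has $q\in H^2_{\rm loc}$ and each $x_i$ continuous in $X_i$, and it satisfies (3) in distributions and (5) almost everywhere. By (3), smooth time averages of $u_2,u_3$ lie in $H^4$, so $S(0)$ and $S(l)$ are defined as distributions in $t$. Lemma 1 shows that they are locally square integrable.

## IV. Subsystem-Based Fixed-Time Controller

### A. Reference motion

A *reference* consists of a joint trajectory $\theta_d$ with bounded $\dot\theta_d,\ddot\theta_d$, together with target fields $u_{d,i}$. The states $x_{d,i}$ of these fields must be continuous and bounded, and $\ddot d_{d,i}$ must be window-bounded. If only the joint motion is specified, one takes $u_{d,i}=0$.

The reference is *feasible* if its fields satisfy (3) along its own frame motion. Feasibility is not assumed. Section IV-D completes every reference to a feasible one, which supplies the desired twists.

### B. Link dynamics in controllable form

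Fix $T,\Omega>0$. In this and the next subsection, $\omega$ is any function with $\|\omega\|_{H^1(0,T)}\le\Omega$, and $f$ is any element of $L^2(0,T;H^1)$. Constants $C$ depend only on $T,\Omega,l,s$.

The virtual input of the link is

$$a=\big((\mathcal Du)(l),\,\ddot d_4,\,\ddot d_5\big)\in\mathbb R^5 .$$

With $k=2\tilde\omega\dot u+Nu$, equation (3) becomes

$$\ddot w+\mathcal Aw=f-\Psi a-\big(k-\Psi_0k(l)\big),\qquad \ddot d=a-(k(l),0,0).$$

The function $k-\Psi_0k(l)$ vanishes at both ends. Hence

$$\begin{aligned}\dot x&=\mathbb Ax+\mathbb P(t)x+(0,f-\Psi a,0,a),\\ \mathbb P(t)x&=-(0,2\tilde\omega\dot w,0,0)+\mathbb K(t)x,\end{aligned} \tag{6}$$

where $\mathbb Ax=(\dot w,-\mathcal Aw,\dot d,0)$. The operator $\mathbb K(t)$ is a linear combination of finitely many fixed compact operators on $X$, with the entries of $\omega(t)$ and $N(t)$ as coefficients. Indeed, its terms either have finite rank or factor through the embedding $H^2\subset H^1$.

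Let $\phi_{jm}$, $m\ge1$, be the normalized eigenfunctions of $\mathcal A_j$ with both ends fixed ($j=1$) or clamped ($j=2,3$). The eigenvalues $\beta_{1m}^2$ and $\beta_{jm}^4$ are simple, and the frequencies are

$$\lambda_{1m}=c_1\beta_{1m},\quad \beta_{1m}=\tfrac{m\pi}{l};\qquad \lambda_{jm}=c_j\beta_{jm}^2,\quad \beta_{jm}=\tfrac{(m+1/2)\pi}{l}+o(1).$$

The classical clamped modes satisfy $|\phi_{jm}''|=2l^{-1/2}\beta_{jm}^2$ and $|\phi_{jm}'''|\sim2l^{-1/2}\beta_{jm}^3$ at either end. Integration by parts then gives two facts:

- The sequence $\beta_{jm}\langle p,\phi_{jm}\rangle$ is bounded for every affine function $p$.
- The modulus of $\kappa_{jm}=\beta_{jm}\langle\psi_j,\phi_{jm}\rangle$ tends to a positive limit.

The interpolation identity $[H_0^2,L^2]_{1/2}=H_0^1$ [22, Ch. 1] gives $D(\mathcal A_2^{1/4})=H_0^1$, and hence $D(\mathcal A_2^{3/4})=H^3\cap H_0^2$. Thus $X$ may be normed by

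$$\|x\|^2=\sum_{j,m}|z_{jm}|^2+|d|^2+|\dot d|^2,\qquad z_{jm}=\beta_{jm}\langle\dot w_j+\mathrm i\lambda_{jm}w_j,\phi_{jm}\rangle .$$

In these coordinates $\ddot w+\mathcal Aw=h$ reads

$$\dot z_{jm}=\mathrm i\lambda_{jm}z_{jm}+\beta_{jm}\langle h_j,\phi_{jm}\rangle. \tag{7}$$

Ingham's theorem [15] is used in the following form. If real numbers $\lambda_m$ have gaps at least $\gamma>0$ and $I$ is a bounded interval, then

$$\int_I\Big|\sum b_me^{\mathrm i\lambda_mt}\Big|^2dt\le C_1|I|\sum|b_m|^2 .$$

If $\gamma|I|>2\pi$, the reverse inequality holds with a constant $C_2>0$. Both constants depend only on $\gamma|I|$.

**Lemma 1.** For $x(0)\in X$ and $a\in L^2$, system (6) has a unique solution $x\in C([0,T];X)$, and

$$\sup_t\|x\|+\|(\ddot d,S(0),S(l))\|_{L^2}\le C\big(\|x(0)\|+\|a\|_{L^2}+\|f\|_{L^2H^1}\big). \tag{8}$$

The linear map $(x(0),a,f)\mapsto(x,\ddot d)$ is Lipschitz in $\omega$, in operator norm, on the ball $\|\omega\|_{H^1}\le\Omega$. The evolution operators $\Phi(t,t')$ for $a=f=0$ are invertible.

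*Proof.* Split $h\in L^2H^1$ in (7) into a part in $L^2H_0^1$ and a part affine in $\xi$. The first is an ordinary forcing in $X$. The second is estimated by the dual form of Ingham's upper bound, since $\beta_{jm}\langle p,\phi_{jm}\rangle$ is bounded. The response is therefore at most $C\|h\|_{L^2H^1}$. The same estimate on subintervals shows that it is continuous.

Since $\int_0^T\|\mathbb P\|^2dt\le C$, Picard iteration and Grönwall's lemma give existence, uniqueness and the bounds on $x$ and $\ddot d$, in either time direction. The difference of the solutions for $\omega$ and $\bar\omega$ is driven by $(\mathbb P-\bar{\mathbb P})x$, and $\|\mathbb P-\bar{\mathbb P}\|_{L^2}\le C\|\omega-\bar\omega\|_{H^1}$. This proves the Lipschitz property.

The axial end forces are bounded by $C\|x\|$. For $j=2,3$, write $\ddot w_j+s_jw_j''''=h_j$, mollify in time, and multiply by $pw_j'''$ with $p=2\xi-l$. This gives

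$$\frac{s_jl}{2}\big(w_j'''(0)^2+w_j'''(l)^2\big)=s_j\|w_j'''\|^2+3\|\dot w_j'\|^2+\langle h_j,pw_j'''\rangle-\frac{d}{dt}\langle\dot w_j,pw_j'''\rangle .$$

Integrating in time and removing the mollifier completes (8). ∎

### C. Subsystem controller and steering proof

Let $L_\omega:L^2(0,T;\mathbb R^5)\to X$ map $a$ to $x(T)$ when $x(0)=0$ and $f=0$.

**Theorem 1.** Let $T>2l/c_1$ and let $\Omega$ be arbitrary. Whenever $\|\omega\|_{H^1}\le\Omega$, the operator $L_\omega$ is onto. Its right inverse $L_\omega^\dagger=L_\omega^*(L_\omega L_\omega^*)^{-1}$ is bounded by $C$ and is Lipschitz in $\omega$ on this ball.

*Proof.* **Step 1: the range is dense.** Let $z$ be orthogonal to the range, with $\|z\|\le1$. Put $\ell_t(x)=\langle z,\Phi(T,t)x\rangle_X$, extended complex-linearly.

For a solution of (6) on $[t_1,t_2]$, the difference $\Phi(T,t_2)x(t_2)-\Phi(T,t_1)x(t_1)$ is the response at $T$ to $a$ and $f$ restricted to $[t_1,t_2]$. The part due to $a$ is orthogonal to $z$. Therefore, *whatever the tip motion*,

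$$|\ell_{t_2}(x(t_2))-\ell_{t_1}(x(t_1))|\le C\|f\|_{L^2H^1}. \tag{9}$$

If $f\in L^2H_0^1$, Duhamel's formula gives more precisely

$$\ell_{t_2}(x(t_2))-\ell_{t_1}(x(t_1))=\int_{t_1}^{t_2}\ell_t(0,f(t),0,0)\,dt. \tag{10}$$

For smooth fields $\varphi_0,\varphi_1$ satisfying the root conditions, let $[\varphi_0,\varphi_1]$ be the state with $u=\varphi_0$ and $\dot u=\varphi_1$. Fix $t_0$ in $I=(l/c_1,\,T-l/c_1)$ and $U_0,U_1\in\mathbb R^3$. Define

$$\chi_\zeta(\xi)=e^{\zeta\xi}-1-\zeta\xi,\qquad F(\zeta)=\ell_{t_0}[\chi_\zeta U_0,\chi_\zeta U_1].$$

In this step, constants may also depend on $t_0,U_0,U_1$. The function $F$ is entire, and

$$|F(\zeta)|\le C(1+|\zeta|)^3e^{l\max(\operatorname{Re}\zeta,0)}. \tag{11}$$

The aim is to bound $F$ polynomially on the rays $\arg\zeta=\pm\pi/4$. There $\zeta^4=-|\zeta|^4$, so for a vector $U$,

$$\mathcal A(\chi_\zeta U)=-e^{\zeta\xi}\Lambda^2U,\qquad \Lambda=\operatorname{diag}(c_1\zeta,\,c_2|\zeta|^2,\,c_3|\zeta|^2).$$

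Consequently, if $U(t)$ solves the ordinary differential equation $\mathcal DU=\Lambda^2U$, then $u=\chi_\zeta U$ solves (3) with

$$f=-(1+\zeta\xi)\Lambda^2U. \tag{12}$$

In the variables $Z=(\dot U+\Lambda U,\dot U-\Lambda U)$ the equation is $\dot Z=\operatorname{diag}(\Lambda,-\Lambda)Z+\Theta(t)Z$. For large $|\zeta|$, one has $\|\Theta\|_{L^2}\le C$, and the diagonal entries of $\Lambda$ have real parts at least $\alpha=c_1\operatorname{Re}\zeta$. The kernel

$$\Gamma(t)=\operatorname{diag}\big(-e^{\Lambda t}1_{t<0},\ e^{-\Lambda t}1_{t>0}\big)$$

then satisfies $|\Gamma(t)|\le e^{-\alpha|t|}$.

Choose $\vartheta\in(0,1)$ with $\vartheta c_1\min(t_0,T-t_0)\ge l$. With $Z_0=(U_1+\Lambda U_0,U_1-\Lambda U_0)$, consider

$$Z(t)=\Gamma(t-t_0)Z_0+\int_0^T\Gamma(t-t')\Theta(t')Z(t')\,dt'.$$

In the norm $\sup_te^{\vartheta\alpha|t-t_0|}|Z(t)|$, the integral operator has norm at most $\|\Theta\|_{L^2}((1-\vartheta)\alpha)^{-1/2}$. This is below $1/2$ for large $|\zeta|$. The fixed point gives a solution $U$ on each side of $t_0$, such that $(U,\dot U)$ jumps by $(U_0,U_1)$ at $t_0$ and

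$$|U(t)|+|\dot U(t)|\le C|\zeta|^2e^{-\vartheta\alpha|t-t_0|}.$$

By the choice of $\vartheta$, the states of $\chi_\zeta U$ at $t=0$ and $t=T$ have norm at most $C|\zeta|^5$. The forcing (12) has norm at most $C|\zeta|^7$. Since $F(\zeta)$ is the jump of $\ell_t(x(t))$ at $t_0$, applying (9) on both sides gives $|F(\zeta)|\le C|\zeta|^7$ for large $\zeta$ on the two rays.

By (11), $F$ is also polynomially bounded on the closed left half-plane. The rays cut the right half-plane into sectors of opening less than $\pi$. By the Phragmén–Lindelöf principle, a polynomial bound for a function of exponential type extends from the sides of such a sector to its interior. Hence $F$ is a polynomial of degree at most seven, and its Taylor coefficients give

$$\ell_{t_0}[\xi^mU_0,\xi^mU_1]=0\qquad(m\ge8).$$

By polynomial approximation in $C^3$, it follows that $\ell_t[\varphi_0,\varphi_1]=0$ for all $t\in I$ and all smooth $\varphi_0,\varphi_1$ vanishing near $\xi=0$. In particular, the integrand of (10) vanishes on $I$.

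It remains to treat the root strains. Let $\varphi$ be smooth, equal to $(b_1\xi,b_2\xi^2,b_3\xi^2)$ near $0$, and zero near $l$. Take $t_1<t_2$ in $I$ and a smooth scalar $\eta$ that equals $0$ near $t_1$ and $1$ near $t_2$. For $u=\eta\varphi$, the forcing $\mathcal Du+\mathcal Au$ lies in $L^2H_0^1$. So (10) gives $\ell_{t_2}[\varphi,0]=0$.

Subtracting such a $\varphi$ removes $u_1'(0),u_2''(0),u_3''(0)$ from any state. The remainder is a limit in $X$ of smooth states vanishing near $0$. Thus $\ell_{t_2}=0$, and $z=0$ because $\Phi(T,t_2)$ is invertible.

**Step 2: high modes.** Let $\Pi$ be the orthogonal projection onto the coordinates $z_{jm}$ with $m\ge m_0$. Take $z\in\Pi X$ with $\|z\|=1$, and let $0<\delta<T$.

The axial frequencies $\pm\lambda_{1m}$ have gaps at least $\pi c_1/l>2\pi/T$. For large $m_0$, each bending family $\pm\lambda_{jm}$, $m\ge m_0$, has gaps at least $4\pi/\delta$, and all $|\kappa_{jm}|$, $m\ge m_0$, are bounded below. Ingham's theorem and duality give real inputs $a_1$ on $[0,T]$ and $a_2,a_3$ supported in $[T-\delta,T]$ that steer

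$$\dot z_{jm}=\mathrm i\lambda_{jm}z_{jm}-\kappa_{jm}a_j,\qquad m\ge m_0,$$

from $0$ to $z$, with $\|a\|\le C\delta^{-1/2}$. Call this trajectory $x^0$. Its bending part vanishes before $T-\delta$. By Ingham's upper bound, it is at most $C\delta^{1/2}\|a\|\le C$ afterwards.

Set $a_4=a_5=0$, and let $x$ solve (6) with this input, $x(0)=0$ and $f=0$. Then $\sup\|x\|+\|\ddot w_1\|_{L^2L^2}\le C\delta^{-1/2}$, and

$$\Pi x(t)-x^0(t)=\int_0^te^{\mathbb A(t-t')}\Pi\,\mathbb P(t')x(t')\,dt'.$$

There are four contributions. Below, $o(1)$ tends to zero as $m_0\to\infty$, uniformly in $\omega,z,\delta,t$.

1. The operator $\mathbb K$ contributes $o(1)\delta^{-1/2}$, by compactness.
2. The Coriolis terms from axial to bending motion give integrals $\beta_{jm}\int_0^te^{-\mathrm i\lambda_{jm}t'}\langle\omega_k\dot w_1,\phi_{jm}\rangle dt'$. Here $\omega_k\dot w_1$ is bounded by $C\delta^{-1/2}$ in $H^1(0,T;L^2)$. Integrating the exponential by parts produces the factor $\beta_{jm}/\lambda_{jm}=O(1/m_0)$. The contribution is $o(1)\delta^{-1/2}$.
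3. The Coriolis terms from bending to axial motion give $\beta_{1m}\int_0^te^{-\mathrm i\lambda_{1m}t'}\omega_k\langle\dot w_j,\phi_{1m}\rangle dt'$. Move the time derivative off $w_j$ and use $\beta_{1m}^2\langle w_j,\phi_{1m}\rangle=-\langle w_j'',\phi_{1m}\rangle$. The resulting norm is at most $C\sup_t(\sum_{m\ge m_0}\langle w_j'',\phi_{1m}\rangle^2)^{1/2}$. This is $o(1)\delta^{-1/2}$, because $\|w_j''\|_{H^1}\le C\|x\|$ and $H^1\subset L^2$ is compact.
4. The Coriolis term between the two bending planes commutes with $\Pi$, since $\phi_{2m}=\phi_{3m}$. It contributes at most $C\delta+C\int_0^t\|\Pi x-x^0\|dt'$.

Grönwall's lemma gives $\|\Pi x(T)-z\|\le C\delta+o(1)\delta^{-1/2}$. Fix $\delta$, and then $m_0$, so that this is at most $1/2$. Then $\langle L_\omega a,z\rangle\ge1/2$, so $L_\omega^*$ is uniformly bounded below on $\Pi X$. Since also $\|L_\omega\|\le C$,

$$\|z\|\le C\big(\|L_\omega^*z\|+\|z-\Pi z\|\big)\qquad(z\in X). \tag{13}$$

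**Step 3: uniformity.** Suppose that $\|z_\nu\|=1$, $\|\omega_\nu\|_{H^1}\le\Omega$ and $L_{\omega_\nu}^*z_\nu\to0$. Along a subsequence, $z_\nu\rightharpoonup z$, and $\omega_\nu\to\omega$ weakly in $H^1$ and uniformly. The complement of $\Pi X$ is finite-dimensional, so (13) forces $z\ne0$.

Fix $a$, and let $x$ be its response for $\omega$. The operator $\mathbb P_\nu-\mathbb P$ is a finite combination of fixed bounded operators whose coefficients tend weakly to zero in $L^2$. Approximating continuous integrands by step functions shows that

$$\int_0^te^{-\mathbb At'}(\mathbb P_\nu-\mathbb P)x\,dt'\to0$$

in $X$, uniformly in $t$. Grönwall's lemma yields $L_{\omega_\nu}a\to L_\omega a$. Hence $\langle z,L_\omega a\rangle=\lim\langle L_{\omega_\nu}^*z_\nu,a\rangle=0$ for every $a$, contradicting Step 1.

Thus $L_\omega L_\omega^*$ is uniformly positive definite. The Lipschitz property of $L_\omega^\dagger$ follows from that of $L_\omega$ in Lemma 1. ∎

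#### Control law

Let

$$T>T_*:=2\max_il_i\sqrt{\rho_i/E_i},\qquad t_k=kT.$$

At time $t_k$, a plan $q_r$ on $[t_k,t_{k+1}]$ is formed from the measured state. Its joint part is $\theta_d$ plus the cubic that matches the joint error and its rate at $t_k$, and vanishes with its derivative at $t_{k+1}$.

The links are then treated in the order $i=1,\dots,n$. By (2), the part of the plan already formed determines $\omega_i\in H^1$ and $f_i\in L^2H^1$. Let $a_{d,i}$ be the virtual input evaluated along the reference. Let $\bar x_i$ solve (6) from $x_i(t_k)$ with $\omega_i$, $f_i$ and $a_{d,i}$. Set

$$a_i=a_{d,i}+L_{\omega_i}^\dagger\big(x_{d,i}(t_{k+1})-\bar x_i(t_{k+1})\big). \tag{14}$$

The solution with input $a_i$ ends at $x_{d,i}(t_{k+1})$, and its tip coordinates form the next block of $q_r$.

With $e=\dot q_r-\dot q$ and any constant $\mathbf K\succ0$, the applied input is

$$\mathbf B(q)\tau=\mathbf M(q)\ddot q_r+\mathbf C(q,\dot q)\dot q_r+\mathbf G(q)+\mathbf H+\mathbf Ke. \tag{15}$$

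### D. System-level convergence of the nominal controller

The *completed reference* $(\theta_d,x_i^*)$ is the sequence of plans that starts from the reference state at $t=0$. Let $V_{d,i}$ be its twists, and put

$$\mathcal E=|\theta-\theta_d|+|\dot\theta-\dot\theta_d|+\sum_i\big(|V_{d,i}-V_i|+\|x_i-x_i^*\|\big).$$

**Theorem 2.** Let Assumption 1 hold and let $T>T_*$. For every $n$, every reference and every initial state, the controller (14), (15) produces a unique motion on $[0,\infty)$, with the following properties.

(a) The twists and link states are bounded uniformly in time. In particular,

$$\sup_{t\ge0}\big(\|u_i(t)\|_{H^2}+\|\dot u_i(t)\|_{H^1}\big)<\infty .$$

The signals $\ddot q$, $W_i$, $\sigma_i$ and $\tau$ are window-bounded.

(b) The completed reference is feasible, and it equals the given reference if that is feasible. Moreover, $\mathcal E(t)=0$ for all $t\ge T$.

(c) For every $R_0$ there is a constant $C$ such that $\mathcal E(0)\le R_0$ implies

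$$\mathcal E(t)\le Ce^{\alpha(T-t)}\mathcal E(0)\qquad\text{for all }t\ge0\text{ and all }\alpha>0 .$$

*Proof.* *Existence and uniqueness.* On each period the plan satisfies (3), (5) and (15), with $\mathbf H\in L^2$ by Lemma 1. It is therefore a closed-loop motion.

Conversely, every closed-loop motion satisfies $\mathbf M\dot e+\mathbf Ce+\mathbf Ke=0$ with $e(t_k)=0$. Skew-symmetry gives

$$e^\top\mathbf Me+2\int_{t_k}^te^\top\mathbf Ke\,dt'=0. \tag{16}$$

Hence $e=0$ and $q=q_r$. The signals $\omega_i,f_i,a_i$ are then the planned ones, and Lemma 1 shows that the fields are too. Consequently,

$$\theta=\theta_d\ \text{ on }[T,\infty),\qquad x_i(t_k)=x_{d,i}(t_k)\quad(k\ge1). \tag{17}$$

*Boundedness.* The joint rates and accelerations are bounded. Suppose that the states of links $1,\dots,i-1$ are bounded and their tip accelerations are window-bounded. The frame accelerations are affine in $\ddot q^{(i)}$, with smooth coefficients that are periodic in the angles. Hence $\|\omega_i\|_{H^1}$ and $\|f_i\|_{L^2H^1}$ have bounds that hold on every period.

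The constants in Lemma 1 and Theorem 1 are therefore independent of $k$. By (17), the states $x_i(t_k)$ are bounded. So (8) bounds $\bar x_i$, (14) bounds $a_i$, and (8) then bounds $x_i$, $\ddot d_i$ and the end forces, all uniformly in $k$. Induction on $i$, followed by (4) and (15), proves (a).

*Exact tracking.* The completed reference is itself a closed-loop motion, so it is feasible by (a). If the given reference is feasible, induction on $k$ and $i$ shows that $\bar x_i=x_{d,i}$ along it, so the correction in (14) vanishes. By (17), all closed-loop motions have the same state at $T$. Uniqueness proves (b).

*Stability.* Restrict the initial state to the bounded set $\mathcal E(0)\le R_0$. On $[0,T]$, the joint plan is a Lipschitz function of the initial state with values in $H^2$. If $q^{(i)}$ has this property, so do $\omega_i\in H^1$, $f_i\in L^2H^1$ and $V_i\in C([0,T])$. By Lemma 1 and Theorem 1, so do $a_i$, $x_i$ and $d_i\in H^2$. Induction gives $\mathcal E(t)\le C\mathcal E(0)$ on $[0,T]$. Together with (b), this proves (c). ∎

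**Remark 1.** The root wrench of a link is the difference between $W_i$ and its tip wrench, so part (a) also bounds the interaction wrenches in mean square. The target at $T$ is arbitrary, so the nonlinear chain is globally exactly controllable in every time $T>T_*$.

**Corollary 1 (disturbances).** Suppose that unknown $H^1$-valued window-bounded loads $h_i$ are added to $f_i$, and that the samples of $(w_i,\dot w_i)$ have errors $\eta_{ik}$ bounded in $X_i$. Whatever their size, Theorem 2(a) remains true, $\theta=\theta_d$ on $[T,\infty)$, and

$$\|x_i(t_{k+1})-x_{d,i}(t_{k+1})\|\le C\big(\|\eta_{ik}\|+\|h_i\|_{L^2(t_k,t_{k+1};H^1)}\big).$$

The constant may depend on the reference, the initial state and the disturbance bounds, but not on $k$.

*Proof.* Identity (16) is unchanged, so $q=q_r$. The true state minus the planned state solves (6) with $a=0$, forcing $h_i$ and initial value $-\eta_{ik}$. Lemma 1 gives the estimate, with a constant that depends on the motion only through the bound on $\omega_i$. That bound involves only the joints and the preceding links, so the induction for (a) applies. ∎

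**Corollary 2 (end sensors).** In the undisturbed case, $x_i(t_{k+1})$ is determined by $q$ and $\sigma_i$ on $[t_k,t_{k+1}]$. Thus, without measuring the interior fields, Theorem 2(a) holds and $\mathcal E=0$ on $[2T,\infty)$.

*Proof.* The difference $w$ of two fields with the same data solves (3) with $f=0$, $d=0$ and $\sigma=0$. Let $\varphi$ be the field generated from rest by any input $a$, with $f=0$. Skew-symmetry of $\tilde\omega$ and integration by parts give

$$\frac d{dt}\big(\langle\dot w+2\tilde\omega w,\varphi\rangle-\langle w,\dot\varphi\rangle\big)=0 .$$

The interior part of $\varphi$ is handled by the $H^{-1}$–$H_0^1$ pairing. Its polynomial part gives a boundary term proportional to $\sigma=0$.

By Theorem 1, the final state of $\varphi$ is arbitrary, so $w=\dot w=0$ at $t_{k+1}$. It now suffices to use any guess for the interior state on the first period, as in Corollary 1, and the reconstructed state afterwards. ∎

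## V. Adaptive Modification of the Controller

### A. Uncertainty structure and control law

The geometry is known. The link masses and stiffnesses are now unknown positive constants, with no known bounds. They enter the plan only through $s_i\in\mathbb R^3$, and $\mathbf H$ is obtained from the measured end wrenches.

The lumped terms are linear in the inertial parameters $\varpi$ of the lumped bodies [12]:

$$\mathbf M\ddot q_r+\mathbf C\dot q_r+\mathbf G=\mathbf Y\varpi .$$

**Assumption 2.** Values $\hat\varpi,\varrho$ with $|\varpi-\hat\varpi|\le\varrho$ are known. The fields $u_i,\dot u_i$ are measured on an initial interval $[0,\varepsilon]$.

The law (15) is replaced by the sliding-mode law

$$\mathbf B\tau\in\mathbf Y\hat\varpi+\mathbf H+\mathbf Ke+\varrho\|\mathbf Y\|\operatorname{Sgn}(e). \tag{18}$$

Here $\operatorname{Sgn}(e)=e/|e|$ for $e\ne0$, and $\operatorname{Sgn}(0)$ is the closed unit ball. The planned motion satisfies this inclusion. For any closed-loop motion, (16) holds with "$\le$" in place of "$=$". Hence $q=q_r$, exactly as before.

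### B. Subsystem parameter identification

On $[0,\varepsilon]$, plan $\ddot\theta_r=\ddot\theta_d$ from the initial state. From base to tip, take $a=a_d$, with one exception: if $j\le3$ and $a_{d,j}=f_j(l,\cdot)$ almost everywhere, add an arbitrarily small nonzero constant to $a_j$. Then

$$a_j-f_j(l,\cdot)\not\equiv0,\qquad j=1,2,3. \tag{19}$$

The equation for $d$ contains no material parameter, so this plan can be computed. Define the known signals

$$P(t)=\dot u(\cdot,0)-\dot u(\cdot,t)+\int_0^t(f-2\tilde\omega\dot u-Nu)\,dt',\qquad \bar w(t)=\int_0^tw\,dt'.$$

With $\mathcal A_j^{-1}$ taken under fixed or clamped end conditions, the estimate is

$$\hat s_j=\frac{\int_0^\varepsilon\langle\mathcal A_j^{-1}P_j,\bar w_j\rangle\,dt}{\int_0^\varepsilon\|\bar w_j\|_{L^2}^2\,dt}. \tag{20}$$

**Theorem 3.** Under Assumptions 1 and 2, for every reference, initial state and $\varepsilon>0$, the denominators in (20) are positive and $\hat s=s$ for every link.

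*Proof.* Integrating (3) in time and using $\mathcal A\Psi=0$ gives $P_j=s_j\mathcal A_j\bar w_j$. If $\bar w_j\equiv0$, then $P_j\equiv0$. Since $P_j(t)\in H^1$, it can be evaluated at $\xi=l$, which gives

$$\int_0^t\big(f_j(l,t')-a_j(t')\big)dt'=0\qquad(0\le t\le\varepsilon).$$

This contradicts (19). The denominator is therefore positive, and $\mathcal A_j^{-1}P_j=s_j\bar w_j$ gives $\hat s_j=s_j$. ∎

### C. System-level convergence of the adaptive controller

At time $\varepsilon$, compute $T_*$ from the estimates and choose $T>T_*$. Then run (14) and (18) with $\hat s_i$ and $t_k=\varepsilon+kT$. The completed reference is started at $\varepsilon$.

**Theorem 4.** Under Assumptions 1 and 2, for every $n$, reference, initial state and $\varepsilon>0$, the adaptive closed loop has a unique motion on $[0,\infty)$. The bounds of Theorem 2(a) hold, and $\mathcal E(t)=0$ for all $t\ge\varepsilon+T$.

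*Proof.* On $[0,\varepsilon]$, (18) enforces the probing plan. Lemma 1, applied from base to tip, gives a unique motion with bounded states and square-integrable inputs. By Theorem 3, all later plans use the true parameters, and (18) enforces them as well. From time $\varepsilon$ on, the motion is therefore that of Theorem 2. By (5), the input is also the same. ∎

## VI. Sharpness Results and Discussion

### A. Twist tracking does not bound the deformation

The following example is a combination resonance of the classical type [23].

**Proposition 1.** Consider one link with $I_y\ne I_z$, an unloaded tip ($\sigma=0$), no gravity, and a joint about $\mathbf e_1$. There are sinusoidal references of fixed frequency and arbitrarily small amplitude for which (3), with $\theta\equiv\theta_d$, has smooth exponentially growing solutions with arbitrarily small initial deformation state.

*Proof.* Here $f=0$. Let $\phi$ be the first cantilever mode and let $\lambda_2\ne\lambda_3$ be its frequencies in the two planes. Put $\lambda_\pm=\lambda_2\pm\lambda_3$ and $\dot\theta_d=\epsilon\cos\lambda_+t$.

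Take $u=\phi(\xi)\eta(t)$ with $\eta_1=0$. Set $p=\dot\eta+\tilde\omega\eta$ and $y_j=e^{\mathrm i\lambda_jt}(\lambda_j\eta_j+\mathrm ip_j)$. Then (3) is equivalent to

$$\begin{aligned}\dot y_2&=\frac{\dot\theta_d}{2\lambda_3}\big(\lambda_-e^{\mathrm i\lambda_+t}\bar y_3+\lambda_+e^{\mathrm i\lambda_-t}y_3\big),\\ \dot y_3&=\frac{\dot\theta_d}{2\lambda_2}\big(\lambda_-e^{\mathrm i\lambda_+t}\bar y_2-\lambda_+e^{-\mathrm i\lambda_-t}y_2\big).\end{aligned}$$

This real-linear system has the form $\dot y=\epsilon(G_0+\dot G_1(t))y$, where $G_1$ is a trigonometric polynomial and $G_0y=\frac{\lambda_-}{4}(\bar y_3/\lambda_3,\ \bar y_2/\lambda_2)$. The substitution $y=(I+\epsilon G_1)\hat y$ gives $\dot{\hat y}=\epsilon G_0\hat y+O(\epsilon^2)\hat y$, uniformly in $t$.

For small $\epsilon>0$, the function $\Upsilon=\lambda_-\operatorname{Re}(\hat y_2\hat y_3)$ satisfies

$$\dot\Upsilon=\frac{\epsilon\lambda_-^2}{4}\Big(\frac{|\hat y_3|^2}{\lambda_3}+\frac{|\hat y_2|^2}{\lambda_2}\Big)+O(\epsilon^2)|\hat y|^2\ge c\,\epsilon|\Upsilon|$$

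with some $c>0$. Every solution with $\Upsilon(0)>0$ grows exponentially. ∎

The twist error in this example is identically zero. Because $f=0$, the field also solves the strain-rate equation [1, (15)]. The deformation claim of [1, Theorem 2] therefore cannot be read as a uniform bound when the control wrench is applied at the root.

### B. Optimality of the settling time

**Proposition 2.** Let $T<2l_1\sqrt{\rho_1/E_1}$, and consider any motion in the sense of Section III. There are initial states arbitrarily close to its own from which no motion, whatever the inputs, coincides with it on $[T,\infty)$.

*Proof.* Consider the first link and drop its index. Put $c=c_1$ and enlarge $T$, if necessary, so that $l<cT<2l$. The function $b=2(\omega\times u)_1$ involves only the bending components, so it is continuous with values in $H^3$.

By (3), the functions $y_\pm=\dot u_1+b\pm cu_1'$ satisfy

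$$\dot y_\pm\mp cy_\pm'=k_\pm:=(2\dot{\tilde\omega}u-Nu+f)_1\mp cb',$$

and $y_++y_-=0$ at $\xi=0$. Integration along characteristics gives, for $\xi\in(cT-l,l)$,

$$y_+(\xi,0)+y_-(cT-\xi,T)=\int_{\xi/c}^Tk_-(ct-\xi,t)\,dt-\int_0^{\xi/c}k_+(\xi-ct,t)\,dt .$$

Here $k_\pm\in L^2(0,T;C^1[0,l])$. Since the root is fixed, $k_\pm(0,t)=-(R^\top g)_1$ is continuous. The right-hand side is therefore $C^1$ in $\xi$.

Thus, if two motions have the same state at $T$, their functions $y_+(\cdot,0)$ differ by a $C^1$ function on $(cT-l,l)$. Adding to the initial axial velocity a small $H_0^1$ function with a corner in this interval makes that impossible. ∎

When the first link attains the maximum in $T_*$, as it does for identical links, $T_*$ is the infimum of the achievable settling times.

### C. Scope

Compared with the law of [1], the controller needs preview and must use the tip inputs. It tracks the endpoint of any feasible reference exactly. With the rigid targets $u_{d,i}=0$, the endpoint is guaranteed to lie on the rigid path only at the instants $t_k$, $k\ge1$.

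The theorems impose no smallness, although linear elasticity describes a physical link only at small deformation. The constants are not explicit and may grow along the chain. The inputs are not shown to be bounded pointwise. No robustness is claimed against errors in $\hat s_i$ or in the measured end wrenches, or against truncation of $L_\omega^\dagger$.

## VII. Conclusion

For spatial chains with joint and tip actuation, exact measurements and one period of preview, exponential twist convergence has been strengthened to exact tracking of the whole state after a fixed time, with deformation bounded uniformly in time. The proof rests on a steering estimate for one link that is uniform over bounded sets of frame motions. The triangular kinematics then allow all links to be steered during the same period. A short probing interval extends the result to unknown link parameters. Explicit constants and a finite-dimensional implementation that tolerates parameter errors remain open.
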